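# A Sampling Theorem for Asynchronous Bisimulation of Unguarded Analytic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare hybrid systems whose mode changes are hidden and need not be simultaneous, and ask what is lost when time is discretized. Our systems switch freely among finitely many forward complete real analytic flows. They have analytic outputs and labelled analytic jumps, but no guards or invariants. We prove that, for bisimulation, nothing is lost. On every compact set of states, bisimilarity in continuous time coincides with bisimilarity, up to a fixed finite depth, of the discretization at any single small enough period. For switched linear systems this gives a computable Nyquist rate. The analogous statement for simulation is false, even when each period is tried in turn. We also show that every asynchronous simulation between such systems is contained in one that merely renames modes between jumps, and that similarity and bisimilarity are decidable for polynomial data with rational coefficients.

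## 1 Introduction

A refinement of a hybrid system usually ends with a discretization, since the last system is run or analyzed by a computer. Cousot [4] observed that the familiar properties of simulations [11] break down when the concrete and the abstract system change mode at different times. In particular, the discretization of a hybrid simulation may fail to be a discrete simulation. He gave sufficient conditions under which it is one. He also pointed to the Nyquist–Shannon theorem [19] as an example of hypotheses under which sampling loses no information.

This leaves two questions. Does a correspondence in continuous time survive discretization? Conversely, does a correspondence between discretizations prove anything in continuous time? The second is a completeness question. A positive answer makes a discrete proof at one period valid for all switching times, including those between samples.

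We answer both questions for unguarded analytic hybrid systems. These include the nonlinear switched systems under arbitrary switching whose modes are analytic and forward complete. Outputs and jump labels are visible, while modes are not. We make no assumption of stability, observability, genericity, or distinguishability of the modes.

Our main result (theorem 3) is a sampling theorem for bisimulation. *For every compact set of states there are $\delta_0>0$ and $n$ such that, for each period $\delta\leqslant\delta_0$, two states of this set are bisimilar in continuous time if and only if they are bisimilar to depth $n$ in the discretization of period $\delta$.* For switched linear systems, it suffices that $\delta\|A_i\|$ be below a computable constant depending only on the numbers of variables, modes, and outputs (corollary 2). Without jumps and on compact invariant semianalytic sets, the theorem is stable under errors (corollary 3).

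The first question is settled by a rigidity result (theorem 1). Every asynchronous simulation between our systems extends to one that keeps the timeline and, between two jumps, applies a fixed renaming of the modes. This extension survives every discretization. For rational polynomial data, the greatest simulation and bisimulation are computable (theorem 2).

The difficulty in theorem 3 comes from the hidden modes. In the discrete game, the defender's answers may depend on the whole history. It can alternate between modes at the sampling frequency, and it can store the period in a hidden variable. These tricks defeat one-sided simulation at every period (example 2). We show that they fail against an attacker who may change sides. The proof reduces the problem to a combinatorial theorem on polynomial functions of words (theorem 4). For simulation, we show that almost every set of $2N+1$ periods suffices in dimension $N$, provided that the attacker can mix them (theorem 5).

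Earlier sampling theorems concern known inputs. Observability survives nonpathological sampling for linear systems [8], and fast sampling on compact manifolds under an infinitesimal observability hypothesis [1]. Sontag [20] shows that finitely many generic experiments identify an analytic system, and theorem 5 adapts his argument. For hidden modes, [22] gives rank conditions under which the modes can be recovered, whereas we allow this to be impossible. Bisimulations are computed in [13,16] for linear systems, in [15] for switching linear systems whose discrete transitions are matched one for one, and in [3] for a single polynomial differential equation. Sampled models of incrementally stable switched systems are related to finite models by approximate bisimulations [7]. The closest exact discretization result that we know is that of Majumdar, Ouaknine, Pouly, and Worrell [10], who preserve the algebraic invariants of one unguarded linear hybrid automaton. They exploit irreducible varieties, as does our proof of theorem 1. We know of no earlier theorem recovering continuous-time bisimilarity with hidden modes from one sampling period, even for linear systems.

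Section 2 collects the facts on analytic sets that we use, and section 3 defines the systems. Section 4 treats asynchronous simulations and section 5 their discretization. Section 6 concludes. All proofs are in the appendix.

## 2 Galois connections and analytic sets

**Analytic closure.** Let $\mathcal O(M)$ be the ring of real analytic functions on an open set $M\subseteq\mathbb R^n$. Write $\mathcal I(Z)$ for the ideal of functions vanishing on $Z\subseteq M$, and $\mathcal V(F)$ for the set of common zeros of $F\subseteq\mathcal O(M)$. These maps form a Galois connection,

$$F\subseteq\mathcal I(Z)\iff Z\subseteq\mathcal V(F).\tag{1}$$

The *closure* of $Z$ is $Z^\star\triangleq\mathcal V(\mathcal I(Z))$, and $Z$ is *A-closed* if $Z=Z^\star$. A-closed sets are stable under intersections, finite unions, and analytic preimages.

**Classical facts.** A set is *semianalytic* if it is locally a Boolean combination of analytic inequalities. It is *subanalytic* if it is locally the projection of a bounded semianalytic set. We use the following results.

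- **(N)** The ring of real analytic germs along a compact semianalytic set is Noetherian [5]. Hence decreasing sequences of analytic set germs at a point are eventually constant, and an A-closed set is locally the zero set of finitely many analytic functions.
- **(C)** If $z$ is a limit point of a semianalytic set $B$, there is an analytic curve $c$ on $]-1,1[$ with $c(0)=z$ and $c(]0,1[)\subseteq B$ [9].
- **(L)** If $f,g$ are continuous subanalytic functions on a compact set and $g$ vanishes wherever $f$ does, then $|g|\leqslant C|f|^\theta$ for some $C,\theta>0$ [2].
- **(S)** A semianalytic set is a countable union of analytic submanifolds [2,9].

## 3 Analytic hybrid trajectory semantics

**Systems.** An *unguarded analytic hybrid system*, or *system* for short, has a finite set of locations. Each location $\ell$ has

- an open set $M_\ell\subseteq\mathbb R^{n_\ell}$ of states and an analytic output $h:M_\ell\to\mathbb R^p$;
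- a finite nonempty set $I_\ell$ of *modes*, each mode $i$ being an analytic vector field on $M_\ell$ whose flow $\varphi_i^t$ is defined for all $t\geqslant0$;
- finitely many outgoing *edges* $e$, each with a label, a target $\ell'$, and an analytic reset $J_e:M_\ell\to M_{\ell'}$.

The state space $\mathsf S$ is the disjoint union of the $M_\ell$. Several edges may carry the same label, and resets need not be invertible. A system without edges is a *switched system*. To compare two systems we take their disjoint union, so all our relations are subsets of $\mathsf S\times\mathsf S$.

**Trajectories.** A configuration is a flow $t\mapsto\varphi_i^{t-t_1}(s)$ on an interval $[t_1,t_2[$. A trajectory is a sequence of contiguous configurations, finitely many in bounded time. Each starts in the limit state of its predecessor, possibly after finitely many jumps along edges. The endpoints of the intervals form the *timeline*. An observer sees the output and the labels of the jumps, but neither the modes nor their changes.

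*Example 1 (A water tank with two compartments).* The abstract tank, adapted from [4], has output $y$ and modes *shut* ($\dot y=1$) and *open* ($\dot y=-2$). The concrete tank has output $y_1+y_2$ and modes *left* ($\dot y_1=1$), *right* ($\dot y_2=1$), and *drain* ($\dot y_1=\dot y_2=-1$). Unlisted derivatives are zero in all our examples. The concrete tank can pass from *left* to *right* while the abstract one stays *shut*. So trajectories with equal outputs can have different timelines. □

## 4 Asynchronous simulations

### 4.1 Definition

For modes $i\in I_\ell$ and $j\in I_{\bar\ell}$, let $\Phi_{ij}^t\triangleq\varphi_i^t\times\varphi_j^t$, and let $D_{ij}$ be the Lie derivative along this flow. A relation $r\subseteq\mathsf S\times\mathsf S$ is an *asynchronous simulation* if every $z=\langle s,\bar s\rangle\in r$ satisfies

$$\begin{aligned}
&\text{(a)}\quad h(s)=h(\bar s);\\
&\text{(b)}\quad \text{for each edge } e \text{ at } s, \text{ some edge } \bar e \text{ at } \bar s \text{ with the same label has } \langle J_es,J_{\bar e}\bar s\rangle\in r;\\
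&\text{(c)}\quad \text{for each mode } i \text{ at } s, \text{ there are a mode } j \text{ at } \bar s \text{ and } \varepsilon>0 \text{ with } \Phi_{ij}^t(z)\in r \text{ for all } t\in[0,\varepsilon[.
\end{aligned}\tag{2}$$

It is an *asynchronous bisimulation* if $r^{-1}$ is an asynchronous simulation too. The greatest such relations are *similarity* $\preccurlyeq$ and *bisimilarity* $\approx$.

Condition (2.c) adapts the state-based simulations of [4, section 7.2]. The states must stay related until the first of the two configurations ends. The condition is deliberately weak, since $j$ and $\varepsilon$ may depend on $z$ in any way and $\varepsilon$ has no lower bound. Our states do not record the time since the last mode change.

### 4.2 Rigidity

A relation $\rho\subseteq I_\ell\times I_{\bar\ell}$ is *total* if its domain is $I_\ell$, and *bitotal* if moreover its range is $I_{\bar\ell}$. For $Z\subseteq M_\ell\times M_{\bar\ell}$, define

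$$\mathsf{inv}_\rho(Z)\triangleq\{z\mid \Phi^{t_k}_{m_k}\circ\dots\circ\Phi^{t_1}_{m_1}(z)\in Z\text{ for all }k\geqslant0,\ m_1,\dots,m_k\in\rho,\ t_1,\dots,t_k\geqslant0\}.\tag{3}$$

A simulation $r$ is *rigid* if each of its pairs belongs to $\mathsf{inv}_\rho(r)$ for some total $\rho$. For a rigid bisimulation we require a bitotal $\rho$. Thus one renaming works until the next jump, whatever the switching times. In example 1, the relation $y=y_1+y_2$ is a rigid bisimulation, where $\rho$ pairs *left* and *right* with *shut*, and *drain* with *open*.

We take closures of relations separately on each $M_\ell\times M_{\bar\ell}$.

**Theorem 1.** *In an unguarded analytic hybrid system, the closure $r^\star$ of an asynchronous simulation (bisimulation) $r$ is a rigid simulation (bisimulation). In particular, $\preccurlyeq$ and $\approx$ are A-closed and rigid.*

**Corollary 1.** *In such a system, the following hold.*

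1. *If $s\preccurlyeq\bar s$, every trajectory from $s$ is matched by a trajectory from $\bar s$ with the same timeline, outputs, and labels.*
2. *Similarity is a preorder and bisimilarity is an equivalence.*
3. *If there are no edges, then $s\preccurlyeq\bar s$ (respectively $s\approx\bar s$) if and only if $\langle s,\bar s\rangle\in\mathsf{inv}_\rho(\{\langle s',\bar s'\rangle\mid h(s')=h(\bar s')\})$ for a total (respectively bitotal) $\rho$.*

So different timelines never help. The nesting of intervals assumed in [4, theorem 5] can always be arranged for matched trajectories, and any minimal duration of configurations is respected. Strengthening (2.c) to require a match on every finite duration would change neither $\preccurlyeq$ nor $\approx$.

### 4.3 Decidability

**Theorem 2.** *Suppose that $M_\ell=\mathbb R^{n_\ell}$, that the fields, outputs, and resets are polynomials with rational coefficients, and that the fields are forward complete. Then one can compute polynomials whose zero sets are $\preccurlyeq$ and $\approx$. For switched linear systems with rational data, deciding $s\preccurlyeq\bar s$ is NP-complete.*

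Forward completeness is a promise here. It always holds for affine fields.

## 5 Discretization by sampling

### 5.1 The sampling theorem

**Discretization of a system.** As in [4, (63)], the discretization of period $\delta>0$ restricts mode changes and jumps to multiples of $\delta$. It is the transition system on $\mathsf S$ with output $h$ and transitions

$$s\xrightarrow{\ \mathit{tick}\ }\varphi_i^\delta(s),\qquad s\xrightarrow{\ \text{label of }e\ }J_e(s).\tag{4}$$

All modes share the label *tick*. Let $\sim_\delta$ be its bisimilarity and $\sim^n_\delta$ its bisimilarity to depth $n$. Thus $\sim_\delta^0$ is equality of outputs. The relation $\sim_\delta^{n+1}$ also requires that each transition of either state be matched, with the same label, by a transition of the other, the targets being related by $\sim_\delta^n$.

A rigid simulation is a simulation of (4) for every $\delta$, and likewise for bisimulations. By theorem 1, the closure of any asynchronous simulation therefore survives every discretization. For bisimulation, the converse holds.

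**Theorem 3 (Sampling theorem).** *For every unguarded analytic hybrid system and every compact set $K\subseteq\mathsf S$, there are $\delta_0>0$ and $n\in\mathbb N$ such that, for all $\delta\in\,]0,\delta_0]$ and $s,\bar s\in K$,*

$$s\approx\bar s\iff s\sim_\delta\bar s\iff s\sim_\delta^n\bar s.\tag{5}$$

The set $K$ need not be invariant. Since $\delta_0$ is uniform on $K$, the theorem covers states that depend on the period, for instance states that store it.

### 5.2 Bisimulations of polynomial functions

If theorem 3 failed, there would be an analytic curve of counterexamples along which $\delta$ tends to $0$. Expand the outputs along this curve and truncate the expansion at some order. The result depends polynomially on the word of modes, in the following sense (compare [14]).

Let $I$ be a finite nonempty alphabet and $W$ a finite-dimensional real vector space. For $f:I^*\to W$, define the shifts $(a_if)(w)\triangleq f(iw)$. The function $f$ is *polynomial* if, for some $N$, every product of $N$ operators $a_i-1$ annihilates $f$.

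An *arrangement* is a finite, possibly empty, union of linear subspaces. An *observation equivalence* is an equivalence $E$ on a disjoint union $W\sqcup\bar W$ with two properties:

- its intersection with each of $W\times W$, $W\times\bar W$, $\bar W\times W$, $\bar W\times\bar W$ is an arrangement;
- no nonzero vector is equivalent to a zero vector.

Two functions $f:I^*\to W$ and $\bar f:\bar I^*\to\bar W$ are *$E$-bisimilar* if some relation between $I^*$ and $\bar I^*$ contains the pair of empty words and has the following property. Whenever $w$ and $\bar w$ are related, $f(w)\mathrel E\bar f(\bar w)$, each $wi$ is related to some $\bar wj$, and each $\bar wj$ is related to some $wi$.

**Theorem 4.** *If two polynomial functions $f,\bar f$ are $E$-bisimilar for an observation equivalence $E$, there is a bitotal $\rho\subseteq I\times\bar I$ such that $f(i_1\dots i_k)\mathrel E\bar f(j_1\dots j_k)$ whenever $k\geqslant0$ and all $\langle i_l,j_l\rangle$ belong to $\rho$.*

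The proof first shows that the two functions have the same shifts up to a change of basis, with a finite group of symmetries. It remains to exclude bisimilar pairs that no symmetry explains. The shifts preserve a lexicographic order. The attacker chooses the larger side and keeps making it as large as possible, which produces infinitely many components of a finite arrangement. This choice of side is what is missing in a one-sided simulation.

### 5.3 Nyquist rate and stability

**Linear systems.** Let $\|\cdot\|$ be the Euclidean operator norm.

**Corollary 2.** *Given $N,m,p$, one can compute a rational $\kappa>0$ and an integer $n$ with the following property. Consider two switched linear systems $\dot x=A_ix$, $y=Cx$, each with at most $N$ variables and $m$ modes, and with $p$ outputs. If $\delta\|A_i\|\leqslant\kappa$ for all modes of both, then (5) holds for every state $s$ of the first and $\bar s$ of the second.*

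**Errors.** For a switched system, let $d_\delta^0(s,\bar s)\triangleq|h(s)-h(\bar s)|$. Let $d_\delta^{k+1}(s,\bar s)$ be the maximum of $d_\delta^0(s,\bar s)$ and the Hausdorff distance, measured by $d_\delta^k$, between the sets of successors of $s$ and $\bar s$. These are the iterates of the bisimulation metric of [6].

**Corollary 3.** *In an analytic switched system, let $K$ be compact, semianalytic, and invariant under all modes. Take $\delta_0,n$ from theorem 3. There are $C,L,\theta>0$ such that, for all $s,\bar s\in K$ and $\delta\in\,]0,\delta_0]$, some bitotal $\rho$ has the following property. Any trajectories $\sigma,\bar\sigma$ from $s,\bar s$ with the same timeline and $\rho$-related modes satisfy*

$$|h(\sigma(t))-h(\bar\sigma(t))|\leqslant C\,e^{Lt}\,\delta^{-1}\,d_\delta^n(s,\bar s)^\theta\qquad\text{for all }t\geqslant0.\tag{6}$$

### 5.4 Sampling of simulations

No single period suffices for simulation, even for fixed states of affine systems.

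*Example 2 (Aliasing at every period).* The concrete system has output $\langle v,w,0\rangle$ and two modes,

$$a:\ \dot v=1,\qquad b:\ \dot w=v.$$

The abstract system has output $\langle v,w,y\rangle$, a hidden variable $z$, an idle mode, and the modes

$$a_0:\ \dot v=1,\qquad a_1:\ \dot v=\dot z=1,\qquad b_\pm:\ \dot w=v,\ \dot y=z,\ \dot z=\pm2.$$

Both start at the origin. Fix any $\delta>0$. The abstract discretization answers $b$ by idling as long as $v=0$. It answers the first $a$ by $a_1$, which stores $z=\delta$, and later ones by $a_0$. From then on it answers $b$ by $b_-$ if $z=\delta$ and by $b_+$ if $z=-\delta$. Such a step negates $z$ and changes $y$ by $\pm(\delta^2-\delta^2)=0$. This is a discrete simulation.

In continuous time, let the concrete system use $a$ on $[0,1[$ and $b$ on $[1,2[$. On the second interval $\dot w=1$, so the abstract system must use the modes $b_\pm$. Then $\ddot y=\pm2$ on each configuration, and $y$ cannot remain $0$. Even inclusion of the output trajectories fails. □

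The remedy is to offer more periods than the state can store. For a finite set $\Delta$ of periods, the *$\Delta$-discretization* has the jumps of (4) and, for each $\delta\in\Delta$, transitions $s\to\varphi_i^\delta(s)$ labelled by $\delta$.

**Theorem 5.** *Consider an unguarded analytic hybrid system with $n_\ell\leqslant N$ for all $\ell$. For almost every $\langle\delta_0,\dots,\delta_{2N}\rangle\in\,]0,\infty[^{2N+1}$, similarity in the $\{\delta_0,\dots,\delta_{2N}\}$-discretization coincides with $\preccurlyeq$ on all of $\mathsf S$.*

### 5.5 Limits of the sampling theorem

*Example 3 (Simulation in both directions is not enough).* Take variables $x,y,d$, two modes $\dot x=1$ and $\dot y=1$, and the output $x^2(x-d)y(y-d)$. Let $s=\langle0,\delta,\delta\rangle$ and $\bar s=\langle\delta,0,\delta\rangle$. For $\delta\leqslant1$, these states lie in a fixed compact set.

At period $\delta$, the state $\bar s$ simulates $s$. It copies the $y$-steps, during which both outputs are $0$. It answers the first $x$-step by a $y$-step, after which the states are equal. Symmetrically, $s$ simulates $\bar s$.

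After total times $t_1,t_2$ in the two modes, the output from $s$ is $t_1^2(t_1-\delta)(t_2+\delta)t_2$. The four renamings produce from $\bar s$ the outputs $(t_1+\delta)^2t_1t_2(t_2-\delta)$, $(t_2+\delta)^2t_2t_1(t_1-\delta)$, $0$, and $0$. So $s\not\preccurlyeq\bar s$ by corollary 1. In (5), one therefore cannot replace $\sim_\delta$ by mutual simulation or by equality of traces. □

*Example 4 (The hypotheses cannot be dropped).* Each case below gives, for every $\delta$, states that are bisimilar after discretization but not before.

- *Guards.* Take $\dot x=1$, a constant output, and an edge enabled only at $x=0$. Compare $x=-\delta/2$ with $x=\delta/2$.
- *Hidden jumps.* The output is $x$, and $d=\delta$ is a constant variable. One system has modes $\dot x\in\{-1,0,1\}$. The other has modes $\dot x\in\{0,1\}$ and may begin a tick with the hidden reset $x:=x-d$. The ticks coincide.
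- *Smooth data.* Take $\dot x=1$ and the $C^\infty$ output $e^{-1/d^2}\sin(\pi x/d)$, extended by $0$ at $d=0$. Compare $\langle x,d\rangle=\langle0,\delta\rangle$ with $\langle0,0\rangle$.
- *Noncompact sets.* Take $\dot x=1$ and the output $\sin(\omega x)$. Compare $\langle x,\omega\rangle=\langle0,\pi/\delta\rangle$ with $\langle0,0\rangle$. □

## 6 Conclusion

For unguarded analytic hybrid systems, the freedom to change mode at different times adds nothing to state-based simulation. Every simulation extends to one that preserves timelines and survives discretization. On compact sets, discretization at one small period is also complete for bisimulation, whereas simulation can need several periods.

Our proof gives no explicit value of $\delta_0$ for nonlinear systems, and the constant of corollary 2 is obtained by an exhaustive search. Useful bounds remain to be found. We also do not know whether equality of the sampled traces at all periods implies bisimilarity of two fixed states of a switched system. Example 3 only excludes a uniform threshold.

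## A Proofs for Section 4 (Asynchronous simulations)

For $F\subseteq\mathcal O(M_\ell\times M_{\bar\ell})$, we have

$$\mathsf{inv}_\rho(\mathcal V(F))=\mathcal V(\{D_{m_1}\cdots D_{m_k}f\mid f\in F,\ k\geqslant0,\ m_1,\dots,m_k\in\rho\}).\tag{7}$$

The inclusion $\subseteq$ follows by differentiating (3) at $t_1=\dots=t_k=0$. Conversely, let $z$ belong to the right-hand side, let $g$ be one of its defining functions, and let $m\in\rho$. All derivatives of the analytic function $t\mapsto g(\Phi_m^tz)$ vanish at $0$, so it vanishes on $[0,\infty[$. The right-hand side is thus an invariant subset of $\mathcal V(F)$.

We prove theorem 1 in a form that will also serve for theorem 3. An *arc* is a germ at $\nu=0$ of an analytic map from $\mathbb R$ to some $M_\ell$. States are constant arcs. For a set $R$ of pairs of arcs, let $\mathcal I(R)$ denote, at each pair of locations, the ideal of those $f\in\mathcal O(M_\ell\times M_{\bar\ell})$ such that $f\circ z=0$ for all $z\in R$ at these locations.

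**Lemma 1.** *Suppose that every $z=\langle x,\bar x\rangle\in R$ satisfies (2.a) and (2.b), read for arcs, together with*

$$\text{for each mode } i \text{ at } x,\text{ some mode } j \text{ at } \bar x \text{ has }(D_{ij}f)\circ z=0\text{ for all }f\in\mathcal I(R).\tag{8}$$

*Then $\mathcal V(\mathcal I(R))$ is a rigid simulation. If $R^{-1}$ satisfies the same hypotheses, it is a rigid bisimulation.*

*Proof.* Let $z\in\mathcal V(\mathcal I(R))$, and let $\mathfrak a$ be the ideal $\mathcal I(R)$ at the locations of $z$.

*Outputs.* The components of $h(s)-h(\bar s)$ belong to $\mathfrak a$, so $z$ satisfies (2.a).

*Jumps.* Suppose that (2.b) fails at $z$ for an edge $e$. For each edge $\bar e$ at $\bar\ell$ with the same label, choose $f_{\bar e}\in\mathcal I(R)$ that is nonzero at $(J_e\times J_{\bar e})(z)$. The product of the functions $f_{\bar e}\circ(J_e\times J_{\bar e})$ is nonzero at $z$. It belongs to $\mathfrak a$ by (2.b) for $R$, a contradiction.

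*Flows.* The functions vanishing at $z$ form a prime ideal containing $\mathfrak a$. Inside it, choose a prime $\mathfrak p$ minimal over $\mathfrak a$. Define

$$\rho\triangleq\{\langle i,j\rangle\mid D_{ij}\mathfrak a\subseteq\mathfrak p\}.$$

This relation is total. Otherwise, for some $i$, each $j$ would have an $f_j\in\mathfrak a$ with $D_{ij}f_j\notin\mathfrak p$. The product $\prod_jD_{ij}f_j$ would lie outside $\mathfrak p$, although (8) puts it in $\mathfrak a$. If $R^{-1}$ satisfies (8), the same argument shows that $\rho$ is bitotal.

Next, $D_m\mathfrak p\subseteq\mathfrak p$ for $m\in\rho$, by a classical argument on differential ideals (see [18]). Let $f\in\mathfrak p$. By minimality, $\mathfrak p$ is the only prime of the localization of $\mathcal O/\mathfrak a$ at $\mathfrak p$, so $f$ is nilpotent there. Thus $gf^k\in\mathfrak a$ for some $g\notin\mathfrak p$ and $k\geqslant1$. Since $\mathfrak a$ is radical, $gf\in\mathfrak a$. Therefore $gD_mf+fD_mg\in\mathfrak p$, whence $D_mf\in\mathfrak p$.

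By (7), $z\in\mathcal V(\mathfrak p)=\mathsf{inv}_\rho(\mathcal V(\mathfrak p))\subseteq\mathsf{inv}_\rho(\mathcal V(\mathfrak a))$. This proves rigidity, and hence (2.c). □

*Proof of theorem 1.* If $f$ vanishes on $r$, then (2.c) gives $f(\Phi_{ij}^tz)=0$ for small $t\geqslant0$, so $D_{ij}f(z)=0$. Thus $r$ satisfies (8), and lemma 1 applies. The greatest simulation and bisimulation must equal their closures. □

*Proof of corollary 1.* For 1, rename the modes by $\rho$ up to the next jump, match this jump by (2.b), choose a new $\rho$, and repeat. For 2, the identity is a bisimulation, and rigid simulations compose by composing their renamings. For 3, the forward implication is rigidity. Conversely, the displayed set $\mathsf{inv}_\rho(\cdots)$ is a simulation when $\rho$ is total, and a bisimulation when $\rho$ is bitotal. □

*Proof of theorem 2.* We use a descending chain of algebraic sets, as in [3,12]. For a relation $Z$, let $\mathcal F(Z)$ consist of the pairs that satisfy (2.a), satisfy (2.b) with targets in $Z$, and belong to $\mathsf{inv}_\rho(Z)$ for some total $\rho$.

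From polynomial equations for $Z$, we can compute equations for $\mathcal F(Z)$. Unions, intersections, and preimages are immediate. For (7), add derivatives until the generated ideal stops growing. This happens by Hilbert's basis theorem and is detected by ideal membership tests.

The iterates of $\mathcal F$ from $\mathsf S\times\mathsf S$ are decreasing real algebraic sets. They stabilize, and equality of two iterates is decidable [21]. The limit is a rigid simulation. Every iterate contains $\preccurlyeq$, by induction and theorem 1. So the limit is $\preccurlyeq$. For $\approx$, use (2.b) in both directions and bitotal renamings.

For switched linear systems, guess a total $\rho$. Compute the least subspace that contains $\langle s,\bar s\rangle$ and is invariant under $A_i\oplus\bar A_j$ for $\langle i,j\rangle\in\rho$. Check that the two outputs agree on it. This takes polynomial time [17], and it is correct by (7) and corollary 1.

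For hardness, associate with a simple graph the system with a variable $z_i$ and a mode $i$ for each vertex, and with an output variable $y$. Mode $i$ is $\dot z_i=1$, $\dot y=\sum_{j\text{ adjacent to }i}z_j$. An extra constant variable makes the system linear. Starting with $y$ and all $z_i$ at $0$, the output is the sum of $t_it_j$ over the edges $\{i,j\}$, where $t_i$ is the total time spent in mode $i$. By corollary 1, the system of the complete graph on $k$ vertices is simulated by that of a graph $H$ exactly when some map sends any two distinct vertices to adjacent vertices of $H$. This says that $H$ has a clique of size $k$. □

## B Proofs for Section 5 (Discretization by sampling)

### B.1 Proof of theorem 4

We use three elementary facts.

- **(F1)** A subspace contained in an arrangement is contained in one of its members.
- **(F2)** Decreasing sequences of arrangements are eventually constant, since arrangements are algebraic sets.
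- **(F3)** If $a$ is unipotent and $k\geqslant1$, then $a$ preserves every subspace and fixes every vector that $a^k$ does. Indeed, $a=\exp(k^{-1}\log a^k)$ is a polynomial in $a^k$ whose value at $1$ is $1$.

**Linear representation.** Let $U$ be the span of the functions $f_w:w'\mapsto f(ww')$, so that $a_if_w=f_{wi}$. It is spanned by the products of fewer than $N$ operators $a_i-1$ applied to $f$. Hence $U$ is finite-dimensional, and every product of $N$ such operators vanishes on it. The $a_i$ are therefore simultaneously unitriangular on $U$. Define $\bar U$ and $\bar a_j$ from $\bar f$ in the same way.

Make $U\sqcup\bar U$ a transition system, with the shifts as unlabelled transitions. The observation of a function is the $E$-class of its value at the empty word. Let $\sim$ be bisimilarity, an equivalence relation. By hypothesis, $f\sim\bar f$.

The approximants of $\sim$ are arrangements on each of the four products, since they are built by finite unions, intersections, and linear preimages. By (F2), so is $\sim$. This has two consequences for a subspace $C$ of bisimilar pairs.

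- **(I)** *Both projections of $C$ are injective.* If $u$ is bisimilar to a zero vector, so are all its iterated shifts. All values of $u$ are then $E$-equivalent to a zero vector, so $u=0$.
- **(U)** *A shift on one side of $C$ is matched by the same shift of the other side at all points of $C$.* The pairs on which a given answer succeeds form an arrangement. These arrangements cover $C$, and (F1) applies.

**Step 1: the spaces are isomorphic.** Let $Y$ be the least arrangement containing all $f_w$, which exists by (F2). The arrangement $a_i^{-1}Y$ also contains them, so $a_iY\subseteq Y$. Thus $a_i$ permutes the finitely many subspaces of $Y$ of largest dimension. By (F3), it preserves each of them.

Let $Z$ be one of these subspaces. It contains some $f_w$, since otherwise it could be removed from $Y$. Being invariant under the $a_i$ and their inverses, it contains $f$. So $Z=U$.

Every $f_w$ is bisimilar to an element of $\bar U$. The projection on $U$ of ${\sim}\cap(U\times\bar U)$ is therefore an arrangement containing $Y=U$. By (F1) and (I), there is an injective linear map $T:U\to\bar U$ with $u\sim Tu$ for all $u$. By symmetry the dimensions agree, so $T$ is bijective.

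Set $b_j\triangleq T^{-1}\bar a_jT$, $\mathcal A\triangleq\{a_i\mid i\in I\}$, $\mathcal B\triangleq\{b_j\mid j\in\bar I\}$, and $f'\triangleq T^{-1}\bar f$. From now on we work in $U$, where $f\sim f'$. Since $u\sim Tu$, property (U) says that, on a subspace of bisimilar pairs, each element of $\mathcal A\cup\mathcal B$ is matched both by an element of $\mathcal A$ and by an element of $\mathcal B$.

**Step 2: the shifts are the same.** Let $G$ be the set of linear maps $g:U\to U$ with $gu\sim u$ for all $u$. By (I), each $g$ is invertible and its graph is a maximal subspace of $\sim$. So $G$ is finite. It is closed under composition, and hence is a group.

Let $g\in G$ and $a\in\mathcal A\cup\mathcal B$. Applying (U) to the pairs $\langle gu,u\rangle$ gives $a'\in\mathcal A$ with $agu\sim a'u$ for all $u$. That is, $aga'^{-1}\in G$. The same holds with $\mathcal B$, so

$$(\mathcal A\cup\mathcal B)\,G\subseteq G\mathcal A\cap G\mathcal B.\tag{9}$$

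The monoid $\Gamma$ generated by $G$, $\mathcal A$, and $\mathcal B$ is therefore $G\mathcal A^*$, where $\mathcal A^*$ is the monoid generated by $\mathcal A$.

We build a flag of $\Gamma$-invariant subspaces, starting with $U_0=0$. If $U_k\ne U$, let $U_{k+1}/U_k$ be the set of vectors of $U/U_k$ with a finite $\Gamma$-orbit. This is a $\Gamma$-invariant subspace. By (F3), its vectors are fixed by $\mathcal A\cup\mathcal B$. It is nonzero, because $\mathcal A$ has a common nonzero fixed vector in $U/U_k$, whose $\Gamma$-orbit is its $G$-orbit. So the flag reaches $U$.

Let $\mathcal N$ be the group of automorphisms that preserve this flag and act trivially on its successive quotients. It contains $\mathcal A\cup\mathcal B$ and is normalized by $G$. Its elements are unipotent, so $G\cap\mathcal N=\{1\}$. Hence $G\mathcal A\cap\mathcal N=\mathcal A$ and $G\mathcal B\cap\mathcal N=\mathcal B$. Together with (9), this gives

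$$\mathcal A=\mathcal B\qquad\text{and}\qquad g\mathcal Ag^{-1}=\mathcal A\quad\text{for all }g\in G.\tag{10}$$

**Step 3: $f'\in Gf$.** This is trivial if $U=0$, so assume $U\neq0$. Call a subspace *generating* if no proper $\mathcal A$-invariant subspace contains it. By (10), images of generating subspaces under $G$ and $\mathcal A$ are generating. The lines through $f$ and $f'$ are generating.

A *bad pair of rank $d$* is a pair of injective linear maps $\beta,\gamma:\mathbb R^d\to U$ such that

- both images are generating;
- $\beta\xi\sim\gamma\xi$ for all $\xi\in\mathbb R^d$;
- $\gamma\notin G\beta$.

Suppose that $f'\notin Gf$. Then $\langle f,f'\rangle$ is a bad pair of rank $1$. Let $d$ be the greatest rank of a bad pair. We have $d<\dim U$, since otherwise $\gamma\beta^{-1}\in G$.

For every bad pair of rank $d$, the subspace $\{\langle\beta\xi,\gamma\xi\rangle\mid\xi\in\mathbb R^d\}$ is maximal in $\sim$. Indeed, by (I), a larger subspace would extend $\langle\beta,\gamma\rangle$ to a bad pair of greater rank. Consequently,

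$$\text{only finitely many subspaces are images of members of bad pairs of rank } d.\tag{11}$$

*An invariant order.* For injective $\gamma:\mathbb R^d\to U$, let $\hat\gamma\triangleq\gamma e_1\wedge\dots\wedge\gamma e_d\in\Lambda^dU$, and identify $\gamma$ with an element of $U^d$. The set $\mathcal A$ is simultaneously unitriangular on $\Lambda^dU$ and on $U^d$. Choose bases of these spaces in which, for all $a\in\mathcal A$, each coordinate of $av-v$ depends only on the earlier coordinates of $v$. Order the injective maps lexicographically by the coordinates of $\langle\hat\gamma,\gamma\rangle$. This order is total, and each $a\in\mathcal A$ is strictly increasing for it.

*The initial position.* Fix a bad pair $\langle\beta,\gamma\rangle$ of rank $d$, and let $\gamma_0$ be the greatest element of $G\beta\cup G\gamma$. Its image is proper and generating, hence not invariant. So some $a\in\mathcal A$ moves $\hat\gamma_0$. Let $k$ be the first coordinate of $\hat\gamma_0$ changed by some element of $\mathcal A$, and let $c_a$ be its increment under $a$. On any vector with the same first $k-1$ coordinates as $\hat\gamma_0$, the map $a$ fixes these coordinates and adds $c_a$ to the $k$-th.

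We may assume that $c\triangleq\max_ac_a>0$. If not, negate the $k$-th basis vector. This keeps the triangular form and negates all $c_a$, and the new greatest element of $G\beta\cup G\gamma$ has the same first $k-1$ coordinates as the old one.

Exchanging $\beta$ and $\gamma$ if necessary, assume that $\gamma_0\in G\gamma$, and put $\beta_0\triangleq\beta$. Since $G\beta$ and $G\gamma$ are disjoint, the following holds for $n=0$:

$$\langle\beta_n,\gamma_n\rangle\text{ is a bad pair of rank } d,\quad\text{and}\quad g\beta_n<\gamma_n\text{ for all }g\in G.\tag{12}$$

*The attack.* Given (12), let $\gamma_{n+1}$ be the greatest of the maps $a\gamma_n$ with $a\in\mathcal A$. By (U), this move has an answer $a'\in\mathcal A$ on the whole subspace. Put $\beta_{n+1}\triangleq a'\beta_n$. For $g\in G$, the map $a''\triangleq ga'g^{-1}$ belongs to $\mathcal A$ by (10), so

$$g\beta_{n+1}=a''g\beta_n<a''\gamma_n\leqslant\gamma_{n+1}.$$

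In particular $\gamma_{n+1}\notin G\beta_{n+1}$, and (12) holds for $n+1$.

At each step, the first $k-1$ coordinates of $\hat\gamma_n$ stay fixed and the $k$-th increases by $c$. So the $\hat\gamma_n$ are pairwise distinct. Their first nonzero coordinate has the same index and value, because unitriangular maps preserve it. They are therefore pairwise nonproportional, and the images of the $\gamma_n$ are pairwise distinct. This contradicts (11).

**Conclusion.** Write $f'=gf$ with $g\in G$, and let $\rho\triangleq\{\langle i,j\rangle\mid b_j=ga_ig^{-1}\}$. It is bitotal by (10). If all $\langle i_l,j_l\rangle$ belong to $\rho$, then

$$\bar f_{j_1\dots j_k}=Tb_{j_k}\cdots b_{j_1}gf=Tg\,a_{i_k}\cdots a_{i_1}f\ \sim\ f_{i_1\dots i_k}.$$

Evaluating at the empty word proves the theorem. □

### B.2 Proof of theorem 3

Fix a nonzero analytic germ $\delta(\nu)$ with $\delta(0)=0$. Arcs form a finitely branching transition system. The ticks are $x\to x\cdot i$, where $(x\cdot i)(\nu)\triangleq\varphi_i^{\delta(\nu)}(x(\nu))$. The jumps are $x\to J_e\circ x$, and the output is the germ $h\circ x$. The ticks are well defined, since flows exist locally for small times of either sign. Let $R$ be bisimilarity in this system. By finite branching, it is the intersection of its approximants.

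**Lemma 2.** *If $\langle x,\bar x\rangle\in R$, then $x(\nu)\approx\bar x(\nu)$ for all small $\nu$.*

*Proof.* Let $\langle x,\bar x\rangle$ be any pair of $R$, at locations $\ell,\bar\ell$, and fix $N\geqslant1$.

*Truncated observations.* For an arc $x'$ at $\ell$, let $o_N(x')$ be the family of the outputs, modulo $\nu^N$, reached from $x'$ by all sequences of at most $N$ modes and edges. It belongs to a finite-dimensional space $W$. Define $\bar W$ likewise for $\bar\ell$. An element of $W$ or $\bar W$ decorates the nodes of a fixed finite tree, whose branches carry *tick* or edge labels.

Let $E$ relate two elements when their decorated trees are bisimilar to depth $N$. This is an equivalence. It is defined by a positive Boolean combination of linear equations, so its four parts are arrangements. Every node of either tree is matched by a node of the other with the same decoration. So only zero vectors are equivalent to zero vectors, and $E$ is an observation equivalence.

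*Polynomiality.* Define $f(w)\triangleq o_N(x\cdot w)$ for $w\in I_\ell^*$. Each component of $f(w)$ has the form $F((x\cdot w)(\nu),\nu)$ modulo $\nu^N$, for an analytic germ $F$ at $\langle x(0),0\rangle$. On such germs define

$$(P_iF)(s,\nu)\triangleq F(\varphi_i^{\delta(\nu)}(s),\nu).$$

The component at $w=i_1\dots i_k$ is then $(P_{i_1}\cdots P_{i_k}F)(x(\nu),\nu)$ modulo $\nu^N$. The operator $P_i-1$ commutes with multiplication by $\nu$. Since $\delta(0)=0$, it maps every germ to a multiple of $\nu$. Any product of $N$ such operators thus gives a multiple of $\nu^N$, and $f$ is polynomial. So is $\bar f(\bar w)\triangleq o_N(\bar x\cdot\bar w)$.

*A fixed renaming.* The relation $\{\langle w,\bar w\rangle\mid\langle x\cdot w,\bar x\cdot\bar w\rangle\in R\}$ shows that $f$ and $\bar f$ are $E$-bisimilar. Theorem 4 provides a bitotal $\rho_N$. Some relation $\rho$ equals $\rho_N$ for infinitely many $N$.

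Let $w,\bar w$ be letterwise $\rho$-related, and fix a depth $n$. The arcs $x\cdot w$ and $\bar x\cdot\bar w$ are bisimilar to depth $n$ modulo $\nu^N$, for arbitrarily large $N$. Only finitely many output germs are compared at this depth, and distinct germs differ modulo $\nu^N$ for large $N$. So these arcs are exactly bisimilar to depth $n$. As $n$ is arbitrary, $\langle x\cdot w,\bar x\cdot\bar w\rangle\in R$.

*From ticks to flows.* Put $z=\langle x,\bar x\rangle$, and let $\langle i,j\rangle\in\rho$ and $g\in\mathcal I(R)$. Taking $w=i^k$ and $\bar w=j^k$ gives, for every $k\in\mathbb N$,

$$0=g\big(\Phi_{ij}^{k\delta(\nu)}z(\nu)\big)=\sum_{m\geqslant0}\frac{k^m\delta(\nu)^m}{m!}\,(D_{ij}^mg)(z(\nu)).$$

Modulo any $\nu^N$, the right-hand side is a polynomial in $k$. It vanishes on $\mathbb N$, so its coefficient of $k$ is zero. Hence $\delta\cdot((D_{ij}g)\circ z)=0$, and $(D_{ij}g)\circ z=0$ because $\delta\ne0$.

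Thus $R=R^{-1}$ satisfies (8). It satisfies (2.a) and (2.b) by definition. By lemma 1, $\mathcal V(\mathcal I(R))\subseteq{\approx}$. Finally, represent $z$ by an analytic map on an interval around $0$. Every $g\in\mathcal I(R)$ vanishes along the whole interval, by analytic continuation. So $z(\nu)\in\mathcal V(\mathcal I(R))$ there. □

*Proof of theorem 3.* By theorem 1, ${\approx}\subseteq{\sim_\delta}\subseteq{\sim_\delta^n}$ for all $\delta$ and $n$. For the converse, fix $z_0\in K\times K$ and let

$$Z_n\triangleq\{\langle s,\bar s,\delta\rangle\mid s\sim_\delta^n\bar s\}.$$

Near $\langle z_0,0\rangle$, this set is defined by a positive Boolean combination of equalities between outputs reached in at most $n$ steps. These outputs are analytic in $\langle s,\bar s,\delta\rangle$, including for small $\delta\leqslant0$. The $Z_n$ therefore define a decreasing sequence of analytic set germs at $\langle z_0,0\rangle$. By (N), the sequence is constant from some index $n$ on. Put

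$$B\triangleq\{\langle s,\bar s,\delta\rangle\in Z_n\mid\delta>0,\ s\not\approx\bar s\}.$$

Since $\approx$ is A-closed, (N) shows that $B$ is semianalytic near $\langle z_0,0\rangle$.

Suppose that $\langle z_0,0\rangle$ is a limit point of $B$. By (C), there is an analytic curve $\langle x(\nu),\bar x(\nu),\delta(\nu)\rangle$ that passes through this point at $\nu=0$ and lies in $B$ for small $\nu>0$. In particular, the germ $\delta$ is nonzero. For each $m\geqslant n$, the curve lies in $Z_m$ for all small $\nu>0$.

Distinct analytic germs take distinct values at all small $\nu>0$. So, among the finitely many outputs compared at depth $m$, equality at a small enough $\nu>0$ is equality of germs. The arcs $x,\bar x$ are thus bisimilar to every depth, and $\langle x,\bar x\rangle\in R$. Lemma 2 gives $x(\nu)\approx\bar x(\nu)$ for small $\nu$, which contradicts the definition of $B$.

Hence some neighborhood of $\langle z_0,0\rangle$ misses $B$. Finitely many such neighborhoods cover $K\times K\times\{0\}$, and therefore cover $K\times K\times[0,\delta_0]$ for some $\delta_0>0$. Take the largest of their indices $n$. □

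### B.3 Remaining proofs

*Proof of corollary 2.* By adding unused variables and repeating modes, assume that there are exactly $N$ variables and $m$ modes. Consider the single switched system with states $\langle x,A_1,\dots,A_m,C\rangle$ and output $Cx$, in which mode $i$ is $\dot x=A_ix$ and the matrices are constant. Apply theorem 3 to the compact set where all components have norm at most $1$, obtaining $\delta_0$ and $n$.

The relations in (5) are unchanged when both states $x,\bar x$ are scaled by a common nonzero factor, and likewise for both output matrices. They are also unchanged when $\delta$ is replaced by $\delta_0$ and each mode matrix $A$ by $(\delta/\delta_0)A$. So (5) holds whenever all $\delta\|A_i\|\leqslant\delta_0$.

To compute suitable constants, consider the following sentence $\Theta(n,\varepsilon)$, for rational $\varepsilon\in\,]0,1[$.

> For all discrete linear systems of these sizes whose transition matrices $B_i,\bar B_j$ are within $\varepsilon$ of the identity, and all states bisimilar to depth $n$, there is a bitotal $\rho$ such that the outputs agree along all letterwise $\rho$-related words of length less than $2N$.

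This is a first-order sentence over the reals. It is true for some $n$ and $\varepsilon$, by the previous paragraph and corollary 1, since a matrix near the identity is the exponential of a small matrix. By [21], an enumeration finds such a pair.

Put $\kappa\triangleq\varepsilon/2$. If $\delta\|A\|\leqslant\kappa$, then $\|e^{\delta A}-1\|\leqslant\varepsilon$. So $\Theta$ applies to the discretizations. Since the product space has dimension $2N$, its conclusion places the pair of states in a subspace on which the outputs agree and which is invariant under $B_i\oplus\bar B_j$ for $\langle i,j\rangle\in\rho$. As $\kappa<\ln2$, the matrix $\delta(A_i\oplus\bar A_j)$ is the principal logarithm of $B_i\oplus\bar B_j$, and hence a polynomial in it. The subspace is thus invariant under the flows, and the states are bisimilar. □

*Proof of corollary 3.* Fix two locations and let $Q\triangleq(K\cap M_\ell)\times(K\cap M_{\bar\ell})$. For a bitotal $\rho$, consider the components of $h(s)-h(\bar s)$ and all their iterated derivatives under the $D_m$ with $m\in\rho$. By (N), finitely many of them generate the same ideal of germs along $Q$. Collect these in a vector $F_\rho$, including the components themselves.

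Then $|D_mF_\rho|\leqslant L|F_\rho|$ on $Q$, with one constant $L$ for all $\rho$ and $m\in\rho$. By Grönwall's inequality and the invariance of $Q$, the left-hand side of (6) is at most $e^{Lt}|F_\rho(s,\bar s)|$.

By (7) and corollary 1, the function $\eta\triangleq\min_\rho|F_\rho|$ vanishes exactly on the bisimilar pairs of $Q$. Both $\delta\,\eta(s,\bar s)$ and $d_\delta^n(s,\bar s)$ are continuous and subanalytic on $Q\times[0,\delta_0]$. By theorem 3, the first vanishes wherever the second does. By (L), $\delta\eta\leqslant C(d_\delta^n)^\theta$. Choose $\rho$ attaining the minimum. There are finitely many pairs of locations and $d_\delta^n$ is bounded, so the constants can be taken common to all of them. □

*Proof of theorem 5.* By theorem 1, $\preccurlyeq$ is a simulation of every $\Delta$-discretization. For the converse we adapt the dimension count of [20].

Let $Y_0$ be equality of outputs. Call a mode $i$ *$k$-matched* at a pair $z$ if some $j$ has $\Phi_{ij}^tz\in Y_k$ for all $t\geqslant0$. Let $Y_{k+1}$ consist of the pairs of $Y_k$ that satisfy (2.b) with targets in $Y_k$ and at which every mode is $k$-matched. By induction, these sets are A-closed, as is the set of pairs where a given mode is $k$-matched. Since there are finitely many modes and edges, $\bigcap_kY_k$ is an asynchronous simulation.

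For each pair of locations, each $k$, and each $i$, let $B_{k,i}$ be the set of tuples $\langle z,\delta_0,\dots,\delta_{2N}\rangle$ such that $i$ is not $k$-matched at $z$, although each $l$ has some $j$ with $\Phi_{ij}^{\delta_l}z\in Y_k$. By (N), this set is semianalytic.

If $i$ is not $k$-matched at $z$, then for each $j$ the times $t$ with $\Phi_{ij}^tz\in Y_k$ are zeros of a nonzero analytic function. So the fibres of $B_{k,i}$ over $z$ are countable. By (S) and the constant rank theorem, $B_{k,i}$ is a countable union of manifolds of dimension at most $2N$. Its projection on the space $\mathbb R^{2N+1}$ of periods is therefore a null set.

Choose the periods outside these countably many null sets, and let $r$ be a simulation of their discretization. Then $r\subseteq Y_0$. If $r\subseteq Y_k$, the choice of the periods forces every mode to be $k$-matched at every pair of $r$, so $r\subseteq Y_{k+1}$. Hence $r\subseteq\bigcap_kY_k\subseteq{\preccurlyeq}$. □
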